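\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}{\mathbf{1}}

\title{A short proof of the convergence rate of federated private sliced inverse regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated sliced inverse regression (FSIR) estimates a dimension reduction subspace from noisy slice means uploaded by several clients. Its main statistical guarantee, stated by He, Zhang and Chen, is a convergence rate for the kernel matrix. We derive this rate from a deterministic inequality, valid for every partition of the response, and one application of Doob's inequality. The proof needs only second moments of the predictors and gives a finite-sample bound in expectation, for any dimension and any number of slices. It also identifies exactly how much privacy noise the rate can absorb, so the rate is obtained in every regime in which it is true. An example shows that the growth condition in the original statement is insufficient when the number of slices diverges and the privacy budget vanishes quickly.
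\end{abstract}

\section{Introduction}

Sensitive records are often held at separate sites that can exchange summaries but not the records themselves. Differential privacy \citep{dwork2006} limits what such a summary reveals. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if
\[
\pr\{\mathcal M(\mathcal D)\in\mathcal S\}\le e^{\epsilon}\pr\{\mathcal M(\mathcal D')\in\mathcal S\}+\delta
\]
whenever $\mathcal S$ is measurable and $\mathcal D'$ is obtained from $\mathcal D$ by replacing one record. This is usually achieved by adding noise, and one must then determine how much accuracy remains.

We consider this question for sliced inverse regression (SIR; \citealp{li1991}). SIR looks for the linear combinations of a centered predictor $X\in\mathbb R^p$ that are relevant to a response $Y$ by estimating $\Gamma\triangleq\var\{E(X\mid Y)\}$. In the federated version of \citet{he2023}, $N$ observations are divided into $H$ slices of equal size. Each client uploads a perturbed $p\times H$ slice mean matrix, and the server forms a kernel matrix $\widehat\Lambda$ that estimates $\Lambda_p\triangleq\Gamma/H$. Their main result, the first theorem of their Section~4, asserts that
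\begin{equation}\label{eq:rate}
\|\widehat\Lambda-\Lambda_p\|_2=O_p(r),\qquad
r\triangleq\frac1{H^{\nu+1}}+\frac{Hp}{N}+\Big(\frac pN\Big)^{1/2}.
\end{equation}
Its hypotheses are linearity, coverage, sub-Gaussian predictors with a well-conditioned covariance, $\nu$-sliced stability, and the growth condition
\begin{equation}\label{eq:growth}
\frac{n^2\epsilon^2}{R^4H^{2\nu-1}p^3\log(2/\delta)}\to\infty .
\end{equation}
Here $R$ is the truncation level that calibrates the noise and $n$ is a lower bound on the client sample sizes, written $n_{\epsilon,\delta,p,R}$ in their paper. The main obstacle to proving \eqref{eq:rate} is that slices of equal size depend on the data. The smallest case shows both the obstacle and our way around it.

\begin{example}[Two slices cut at the sample median]
Let $H=2$ and let $\widehat a$ be the sample median of the responses. The vector $N^{-1}\sum_iX_i\ind(Y_i<\widehat a)$ is not an average of independent terms. It is, however, one value of the process $t\mapsto N^{-1}\sum_iX_i\ind(Y_i<t)$. After random signs are attached to the terms, this process is a random walk that visits the observations in increasing order of $Y_i$. The largest value of such a walk is comparable in mean square to its final value. A random cut point therefore costs only a constant factor, and we never need its distribution.
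\end{example}

Our contributions are as follows.

First, we give a short proof of \eqref{eq:rate}. Without noise, \eqref{eq:rate} is Theorem~1 of \citet{lin2018} divided by $H$. The version of \citet{he2023} that we consulted contains no proofs, so we compare with that earlier work. It splits the estimator along the signal subspace and its complement, and relies on a ``key lemma'', an exponential deviation inequality for quadratic forms in the dependent slice means. Inequalities of this kind are obtained by conditioning on the order statistics that bound the slices, controlling the slice probabilities, and proving concentration inside each slice; see also \citet{neykov2016}. The key lemma remains the basic tool in \citet{lin2021} and \citet{huang2023}. We replace it, and the subspace decomposition, by Lemmas~\ref{lem:det} and~\ref{lem:max}, each proved in a few lines.

Second, the proof needs fewer assumptions. It uses no linearity, coverage or tail condition, no lower bound on the eigenvalues of $\var(X)$ or $\Gamma$, and no restriction on the structure dimension. The closest earlier idea is that of \citet{portier2016}, who treated equal-size slices through the cumulative process of Example~1 and proved asymptotic normality in fixed dimension. The same process underlies cumulative slicing \citep{zhu2010}. Applying sliced stability to the realized partition is taken from \citet{lin2018}, and our maximal inequality is a standard symmetrization argument \citep[Section~2.3]{vdv1996}. What we add is the deterministic inequality, which lets a second-moment bound on the cumulative process deliver the whole rate as $p$ and $H$ grow.

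Third, we find the exact range of validity of \eqref{eq:rate}. Condition \eqref{eq:growth} suffices when $H$ is bounded. It also suffices for arbitrary $H$ when $R^2\log^2(2/\delta)=O(n\epsilon^4)$, which includes the usual choice of fixed $\epsilon$, polynomially small $\delta$ and logarithmic $R$. Read with no restriction at all on $H$ and $\epsilon$, the original statement is false (Example~\ref{ex:counter}). Proposition~\ref{prop:sharp} shows that our bound gives \eqref{eq:rate} whenever \eqref{eq:rate} holds, so no true case of the theorem is left out.

We write $[H]=\{1,\dots,H\}$. The symbol $\|\cdot\|_2$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. A standard Gaussian matrix has independent $N(0,1)$ entries. Throughout, $0<\delta<1$ and $L\triangleq\log(2/\delta)$. In asymptotic statements $N,K,n,p,H,R,\epsilon,\delta$ may all vary, while the constants in Conditions~\ref{con:cov}--\ref{con:noise} stay fixed.

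\section{Problem Formulation}

\subsection{Preliminaries}

Two classical inequalities are used without proof.

\begin{property}[\citealp{doob1953}, Chapter VII]\label{prop:doob}
If $V_1,\dots,V_N$ is a nonnegative submartingale, then $E\max_kV_k^2\le4EV_N^2$.
\end{property}

\begin{property}[\citealp{davidson2001}, Theorem II.13]\label{prop:gauss}
An $a\times b$ standard Gaussian matrix $Z$ satisfies $\pr(\|Z\|_2>\sqrt a+\sqrt b+t)\le e^{-t^2/2}$ for $t>0$. In particular, $E\|Z\|_2^2\le3(a+b+2)\le6(a+b)$.
\end{property}

Let $E(X)=0$, $\Sigma\triangleq\var(X)$ and $m(Y)\triangleq E(X\mid Y)$, so that $\Gamma=\var\{m(Y)\}$. A \emph{partition} consists of the intervals $J_h=[a_{h-1},a_h)\cap\mathbb R$, $h\in[H]$, where $-\infty=a_0<\dots<a_H=\infty$. Its population quantities are
\[
p_h\triangleq\pr(Y\in J_h),\quad m_h\triangleq E\{X\ind(Y\in J_h)\},\quad
M\triangleq(m_1,\dots,m_H),\quad \Lambda^0\triangleq\sum_h\frac{m_hm_h^\T}{p_h}.
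\]
Terms with $p_h=0$, for which $m_h=0$, are omitted from sums. If the cut points are random, these quantities are computed for fixed cut points and then evaluated at the realized ones. Since $E\{m(Y)\mid Y\in J_h\}=m_h/p_h$, the law of total variance gives
\begin{equation}\label{eq:anova}
\Gamma-\Lambda^0=\sum_hp_h\var\{m(Y)\mid Y\in J_h\},\qquad
0\preceq\Lambda^0\preceq\Gamma\preceq\Sigma .
\end{equation}

\subsection{The federated kernel matrix}

The dataset $\mathcal D$ consists of $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Client $k\in[K]$ holds $n_k\ge n$ of them, and $N=\sum_kn_k$. All clients use one partition, which may depend on $\mathcal D$. As in \citet{he2023}, each slice contains exactly $N/H$ of the responses. For continuous $Y$ this is achieved by cutting at sample quantiles. Categorical responses and fixed slices are easier, and are covered by a remark in Section~\ref{sec:theory}.

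Client $k$ computes the matrix $\widehat M^{(k)}$ whose $h$th column is the average of $X_i\ind(Y_i\in J_h)$ over its own $n_k$ records. It uploads $\widehat M^{(k)}+\Xi^{(k)}$, where $\Xi^{(k)}$ is noise. The server averages with weights $n_k/N$ and obtains
\[
\widehat\Lambda\triangleq(\widehat M+\Xi)(\widehat M+\Xi)^\T,\qquad
\widehat M\triangleq\sum_k\frac{n_k}N\widehat M^{(k)},\qquad
\Xi\triangleq\sum_k\frac{n_k}N\Xi^{(k)} .
\]
The columns of $\widehat M$ are $\widehat m_h=N^{-1}\sum_{i=1}^NX_i\ind(Y_i\in J_h)$. Thus the division into clients affects only the noise, and $H\widehat M\widehat M^\T$ is the classical SIR estimator of $\Gamma$.

\begin{remark}
\citet{he2023} do not define $\Lambda_p$, and we have taken $\Gamma/H$ to match the scaling of $\widehat\Lambda$. One could instead take $MM^\T$ for the partition with all $p_h=1/H$. By Lemma~\ref{lem:det} with $D=0$, the two choices differ by $O(H^{-\nu-1})$, so \eqref{eq:rate} means the same for both.
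\end{remark}

\section{Perturbation for differential privacy}\label{sec:privacy}

Given $\mathcal D$, the columns of $\Xi^{(1)},\dots,\Xi^{(K)}$ are independent, and those of $\Xi^{(k)}$ have law $N_p(0,\Sigma_\xi^{(k)})$. This is the vectorized Gaussian mechanism of \citet{he2023}. Its scale comes from their privacy theorem, which we state with the sensitivity measured on the whole matrix. For completeness we include the usual Gaussian privacy-loss proof \citep{dwork2014,balle2018}, for which we claim no novelty.

\begin{proposition}\label{prop:dp}
Let a $p\times H$ statistic $f$ satisfy $\|f(\mathcal D)-f(\mathcal D')\|_F\le\Delta_2$ for all neighboring datasets, and let $\Sigma_\xi$ be a fixed positive definite matrix with
\[
\Delta_2^2\,\|\Sigma_\xi^{-1}\|_2\le4L+2\epsilon-4(L^2+L\epsilon)^{1/2}.
\]
Adding independent $N_p(0,\Sigma_\xi)$ vectors to the columns of $f$ is $(\epsilon,\delta)$-differentially private.
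\end{proposition}

With fixed slices and predictors in $[-R,R]^p$, client $k$ may take $\Delta_2=2R\sqrt p/n_k$. This leads to noise variances of order $R^2pL/(n_k\epsilon)^2$, the scale that \citet[end of Section~3.2]{he2023} adopt for their theory.

\begin{remark}
Their algorithm truncates the predictors at $\pm R$, while their rate theorem concerns the untruncated $\widehat M^{(k)}$, as does ours. If the coordinates of $X$ are uniformly sub-Gaussian and $R$ is at least a large multiple of $\{\log(Np)\}^{1/2}$, a union bound shows that nothing is truncated with probability tending to one. The $O_p$ statements below then apply to the truncated estimator too.
\end{remark}

\section{Theoretical analysis}\label{sec:theory}

We work under three conditions.

\begin{condition}\label{con:cov}
$\|\Sigma\|_2\le\lambda$ for a constant $\lambda$.
\end{condition}

\begin{condition}[$\nu$-sliced stability]\label{con:stable}
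There are constants $0<\gamma_1<1<\gamma_2$ and $\gamma_3,\nu>0$ such that every partition with $\gamma_1/H\le p_h\le\gamma_2/H$ for all $h$ satisfies
\[
\frac1H\sum_h\var\{m(Y)\mid Y\in J_h\}\preceq\frac{\gamma_3}{H^\nu}\,\Gamma .
\]
\end{condition}

\begin{condition}\label{con:noise}
There are constants $0<c_0\le C_0$ such that the matrices $\Sigma_\xi^{(k)}$, which may depend on $\mathcal D$, satisfy
\[
c_0\frac{R^2pL}{n_k^2\epsilon^2}I_p\preceq\Sigma_\xi^{(k)}\preceq C_0\frac{R^2pL}{n_k^2\epsilon^2}I_p .
\]
\end{condition}

Conditions~\ref{con:cov} and~\ref{con:stable} are parts of Conditions~3 and~4 of \citet{he2023}, which come from \citet{lin2018}. They condition on closed intervals, which makes no difference for continuous $Y$. Condition~\ref{con:noise} is the noise scale of Section~\ref{sec:privacy}. Its lower bound is needed only for the converse in Proposition~\ref{prop:sharp}.

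Given $\mathcal D$, the columns of $\Xi$ are independent with covariance $S\triangleq\sum_kn_k^2\Sigma_\xi^{(k)}/N^2$. Hence
\begin{equation}\label{eq:noise}
\Xi=S^{1/2}Z,\qquad c_0\sigma^2I_p\preceq S\preceq C_0\sigma^2I_p,\qquad
\sigma^2\triangleq\frac{KR^2pL}{N^2\epsilon^2},
\end{equation}
where $Z$ is a $p\times H$ standard Gaussian matrix independent of $\mathcal D$. We measure the cost of this noise by
\begin{equation}\label{eq:q}
q\triangleq\sigma\big(p\|\Lambda_p\|_2\big)^{1/2}+\sigma^2(p+H)
\le\sigma(\lambda p/H)^{1/2}+\sigma^2(p+H).
\end{equation}

\begin{theorem}\label{thm:main}
Under Conditions~\ref{con:cov}--\ref{con:noise}, there is a constant $C$, depending only on $\lambda,\gamma_1,\gamma_2,\gamma_3$ and $C_0$, such that
\[
E\|\widehat\Lambda-\Lambda_p\|_2\le C\Big\{\frac1{H^{\nu+1}}+\frac{Hp}N+\Big(\frac pN\Big)^{1/2}+q\Big\}.
\]
The noiseless matrix $\widehat M\widehat M^\T$ satisfies the same bound without $q$.
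\end{theorem}

Multiplying the last assertion by $H$ recovers Theorem~1 of \citet{lin2018}. The proof rests on two lemmas. The first involves no sampling, so it can be applied to a partition chosen from the data.

\begin{lemma}\label{lem:det}
Assume Conditions~\ref{con:cov} and~\ref{con:stable}, and put $\eta\triangleq\min(1-\gamma_1,\gamma_2-1)$. Take any partition, any $p\times H$ matrix $B=(b_1,\dots,b_H)$, and any number $D$ such that $|p_h-1/H|\le D$ and $\|b_h-m_h\|_2\le D$ for all $h$. Then
\[
\|BB^\T-\Lambda_p\|_2\le\frac{\lambda\gamma_2\gamma_3}{H^{\nu+1}}+\Big(1+2\lambda+\frac\lambda\eta\Big)D+2HD^2 .
\]
\end{lemma}

The second lemma supplies a value of $D$ of order $(p/N)^{1/2}$. The three terms above then become the three terms of $r$.

\begin{lemma}\label{lem:max}
Let $(W_i,Y_i)$, $i\in[N]$, be independent copies of $(W,Y)$, where $W$ is a square-integrable random vector. For $t\in[-\infty,\infty]$ put
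\[
G(t)\triangleq\frac1N\sum_{i=1}^NW_i\ind(Y_i<t)-E\{W\ind(Y<t)\}.
\]
Then $E\sup_t\|G(t)\|_2^2\le16\,E\|W\|_2^2/N$.
\end{lemma}

To recover the statement of \citet{he2023}, it remains to compare $q$ with $r$.

\begin{corollary}\label{cor:rate}
Assume Conditions~\ref{con:cov}--\ref{con:noise} and \eqref{eq:growth}, with $\epsilon=O(1)$ and $R$ bounded away from zero. Then \eqref{eq:rate} holds in each of the following cases:
\begin{itemize}
\item[(a)] $H$ is bounded;
\item[(b)] $H$ is arbitrary and $R^2L^2=O(n\epsilon^4)$.
\end{itemize}
\end{corollary}

The rest of this section is not needed for the rate. It shows that Theorem~\ref{thm:main} misses no case in which \eqref{eq:rate} holds, and that \eqref{eq:growth} alone is not enough.

\begin{proposition}\label{prop:sharp}
Under Conditions~\ref{con:cov}--\ref{con:noise}, \eqref{eq:rate} holds if and only if $q=O(r)$.
\end{proposition}

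\begin{example}[Many slices and a vanishing privacy budget]\label{ex:counter}
Let $X$ be uniform on the unit sphere of $\mathbb R^3$, and let $Y$ be its first coordinate. Then $X$ is bounded and spherically symmetric, $\Sigma=I_3/3$, $Y$ is uniform on $[-1,1]$, and $m(Y)=(Y,0,0)^\T$. Since $\var(Y\mid Y\in J_h)=p_h^2/3$, sliced stability holds with $\nu=2$. All the distributional hypotheses of \citet{he2023} are therefore met. Let $H\to\infty$ with
\[
K=R=1,\qquad n=N=H^6,\qquad\delta=N^{-2},\qquad\epsilon=(3L)^{1/2}H^{-4}.
\]
Their threshold $n_{\epsilon,\delta,p,R}$ contains a free noise tolerance, which we choose to make the threshold equal to $n$. The ratio in \eqref{eq:growth} is $H/9\to\infty$. However, $r=O(H^{-3})$, while $\sigma=H^{-2}$ and $q\ge H^{-5/2}$. By Proposition~\ref{prop:sharp}, \eqref{eq:rate} fails.
\end{example}

\section{Discussion}

The sampling error of FSIR is controlled by a single number, the largest deviation of a cumulative sum. The linearity and coverage conditions explain why $\Gamma$ identifies the dimension reduction subspace, but they play no part in estimating it.

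We have not revisited the private covariance estimator or the screening results of \citet{he2023}, and we do not claim that $r$ is optimal. See \citet{xia2024} for minimax rates of private subspace estimation, and \citet{liu2026} for faster rates with slicing-free kernel matrices. Finally, Theorem~\ref{thm:main} concerns accuracy, and allows the cut points and the noise covariance to depend on the data. Proposition~\ref{prop:dp}, as applied above, needs both to be fixed. It does not certify the privacy of a noise covariance built from a client's own slice means, as in Algorithm~2 of \citet{he2023}.

\section*{Supplementary material}

\subsection*{S1. Proof of the rate}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
We pass from $\Gamma/H$ to $\Lambda^0/H$, then to $MM^\T$, then to $BB^\T$.

If $HD\le\eta$, then $\gamma_1/H\le p_h\le\gamma_2/H$ for all $h$, so \eqref{eq:anova} and Condition~\ref{con:stable} give $\|\Gamma-\Lambda^0\|_2\le\lambda\gamma_2\gamma_3H^{-\nu}$. Otherwise \eqref{eq:anova} gives $\|\Gamma-\Lambda^0\|_2\le\lambda\le\lambda HD/\eta$. In both cases,
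\begin{equation}\label{eq:s1}
\|\Gamma/H-\Lambda^0/H\|_2\le\lambda\gamma_2\gamma_3H^{-\nu-1}+\lambda D/\eta .
\end{equation}

The matrix $MM^\T-\Lambda^0/H=\sum_h(p_h-1/H)\,m_hm_h^\T/p_h$ lies between $-D\Lambda^0$ and $D\Lambda^0$. Therefore
\begin{equation}\label{eq:s2}
\|MM^\T-\Lambda^0/H\|_2\le\lambda D ,
\end{equation}
and consequently $H\|M\|_2^2\le\lambda(1+HD)$.

Finally, $\|B-M\|_2\le\|B-M\|_F\le H^{1/2}D$, so
\begin{align}
\|BB^\T-MM^\T\|_2&\le2\|M\|_2\|B-M\|_2+\|B-M\|_2^2\notag\\
&\le2D\{\lambda(1+HD)\}^{1/2}+HD^2\le(1+\lambda)D+2HD^2 .\label{eq:s3}
\end{align}
Adding \eqref{eq:s1}--\eqref{eq:s3} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
By left continuity the supremum may be taken over rational $t$, so it is measurable. Let $(W_i',Y_i')$ be an independent copy of the sample, and let $s_i$ be independent uniform signs. Jensen's inequality, the symmetry of the differences, and the triangle inequality give
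\begin{align*}
N^2E\sup_t\|G(t)\|_2^2
&\le E\sup_t\Big\|\sum_is_i\{W_i\ind(Y_i<t)-W_i'\ind(Y_i'<t)\}\Big\|_2^2\\
&\le4E\sup_t\Big\|\sum_is_iW_i\ind(Y_i<t)\Big\|_2^2 .
\end{align*}
Condition on the sample and relabel it so that $Y_1\le\dots\le Y_N$. Each sum in the last line is a partial sum $\sum_{i\le k}s_iW_i$. These partial sums form a martingale, so their norms form a submartingale. By Property~\ref{prop:doob}, the conditional expectation of the squared supremum is at most $4\sum_i\|W_i\|_2^2$. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:max} with $W=(1,X^\T)^\T$, and put $D=2\sup_t\|G(t)\|_2$. Then $ED^2\le64(1+\lambda)p/N$. Every slice contains $N/H$ observations, so at the realized cut points
\[
G(a_h)-G(a_{h-1})=\begin{pmatrix}1/H-p_h\\ \widehat m_h-m_h\end{pmatrix},\qquad h\in[H].
\]
Thus Lemma~\ref{lem:det} applies, sample by sample, with $B=\widehat M$ and this $D$. Write $U\triangleq\|\widehat M\widehat M^\T-\Lambda_p\|_2$. Since $ED\le(ED^2)^{1/2}$, we obtain
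\begin{equation}\label{eq:clean}
EU\le Cr ,
\end{equation}
which is the noiseless assertion.

For the noise, expanding the product gives
\[
\|\widehat\Lambda-\Lambda_p\|_2\le U+2\|\Xi\widehat M^\T\|_2+\|\Xi\|_2^2 .
\]
Let $Q$ be the $H\times\min(p,H)$ matrix of right singular vectors of $\widehat M$. By \eqref{eq:noise}, $\Xi\widehat M^\T=S^{1/2}(ZQ)Q^\T\widehat M^\T$. Given $\mathcal D$, the matrix $ZQ$ is standard Gaussian, with $p$ rows and at most $p$ columns. Property~\ref{prop:gauss} yields
\[
E\big(\|\widehat\Lambda-\Lambda_p\|_2\mid\mathcal D\big)
\le U+2(12C_0)^{1/2}\sigma p^{1/2}\|\widehat M\|_2+6C_0\sigma^2(p+H).
\]
Since $\|\widehat M\|_2^2\le\|\Lambda_p\|_2+U$,
\[
\sigma p^{1/2}\|\widehat M\|_2\le\sigma\big(p\|\Lambda_p\|_2\big)^{1/2}+\sigma^2p+U\le q+U .
\]
Taking expectations and using \eqref{eq:clean} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
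By Theorem~\ref{thm:main} and Markov's inequality, it suffices to show that $q=O(r)$. Let $\theta\to0$ be the reciprocal of the ratio in \eqref{eq:growth}, and put $\kappa=R^2pL/(n\epsilon^2)$. Since $Kn\le N$, we have $\sigma^2\le\kappa/N$.

(a) Here $\sigma^2p\le\kappa p/n=\theta H^{1-2\nu}/(R^2p)\to0$. Hence $q\to0$, while $r\ge H^{-\nu-1}$ is bounded away from zero.

(b) Put $\zeta=R^2L^2/(n\epsilon^4)=O(1)$. The identities $\kappa/p=\zeta\epsilon^2/L$ and $\kappa^3=\theta\zeta H^{1-2\nu}$ show that $\kappa=O(p)$ and $\kappa=O(H)$. By \eqref{eq:q},
\[
q\le\Big(\frac{\lambda\kappa}H\Big)^{1/2}\Big(\frac pN\Big)^{1/2}+\Big(\frac\kappa H+\frac\kappa p\Big)\frac{Hp}N=O(r).\qedhere
\]
\end{proof}

\begin{remark}[Fixed slices and categorical responses in Section~\ref{sec:theory}]
Suppose the partition is fixed, with all $p_h=1/H$. This includes a response with $H$ equiprobable classes, for which Condition~\ref{con:stable} is automatic. The sample may be i.i.d., or stratified with $N/H$ independent draws from each slice. In either case $\widehat M$ is a sum of independent matrices and has mean $M$. Adding variances gives $E\|\widehat M-M\|_F^2\le\operatorname{tr}(\Sigma)/N\le\lambda p/N$. All results of Section~\ref{sec:theory} then hold with $D=\|\widehat M-M\|_F$ in the proof, and Lemma~\ref{lem:max} is not needed.
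\end{remark}

\subsection*{S2. Proofs of the complementary results}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Sufficiency follows from Theorem~\ref{thm:main}. Conversely, assume \eqref{eq:rate}, and define the linear map $F(A)=A\widehat M^\T+\widehat MA^\T$. By \eqref{eq:clean}, $F(\Xi)+\Xi\Xi^\T=O_p(r)$ in operator norm. The pair $(\mathcal D,-\Xi)$ has the same law as $(\mathcal D,\Xi)$, so also $-F(\Xi)+\Xi\Xi^\T=O_p(r)$. Hence
\[
\|\Xi\|_2^2=O_p(r),\qquad\|F(\Xi)\|_2=O_p(r).
\]
We use twice the fact that $k/\chi_k^2$ is bounded in probability, uniformly in $k\ge1$.

Keeping one row or one column of $Z$ shows that $\|\Xi\|_2^2$ is at least $c_0\sigma^2$ times a $\chi^2_{\max(p,H)}$ variable. Therefore $\sigma^2(p+H)=O(r)$.

Next choose unit vectors $u,v$, depending only on $\mathcal D$, with $\widehat Mv=\|\widehat M\|_2u$, and put $w=\Xi v$. Given $\mathcal D$, the reflected matrix $\Xi(I_H-2vv^\T)=\Xi-2wv^\T$ has the same law as $\Xi$. By linearity, $F(wv^\T)=O_p(r)$. On the other hand,
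\[
\|F(wv^\T)u\|_2^2=\|\widehat M\|_2^2\,\|w+(w^\T u)u\|_2^2
\ge\|\widehat M\|_2^2\|w\|_2^2\ge c_0\sigma^2\|\widehat M\|_2^2\|Zv\|_2^2 ,
\]
and $\|Zv\|_2^2\sim\chi_p^2$. Thus $\sigma^2p\|\widehat M\|_2^2=O_p(r^2)$, and
\[
\sigma^2p\|\Lambda_p\|_2\le\sigma^2p\|\widehat M\|_2^2+\sigma^2p\,U=O_p(r^2).
\]
The left side is deterministic, so both terms of $q$ are $O(r)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dp}]
Fix neighboring datasets and put $\mu=\|\Sigma_\xi^{-1/2}\{f(\mathcal D)-f(\mathcal D')\}\|_F$. The hypothesis gives $\mu\le(2L+2\epsilon)^{1/2}-(2L)^{1/2}$, that is, $\mu^2/2+\mu(2L)^{1/2}\le\epsilon$. When the input is $\mathcal D$, the log ratio of the output density under $\mathcal D$ to that under $\mathcal D'$ is distributed as $\mu^2/2+\mu g$, with $g\sim N(0,1)$. It exceeds $\epsilon$ with probability at most $\pr\{g>(2L)^{1/2}\}\le e^{-L}<\delta$. Outside this event the density ratio is at most $e^\epsilon$, which proves the claim.
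\end{proof}

\end{document}
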